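\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\mean}[1]{\left\langle#1\right\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ball}{\mathbf B}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tv}{Tv}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}[dfn]{Remark}
\newtheorem{Problem}{Problem}[section]

\title[No-dimensional Tverberg theorems]{No-dimensional Tverberg theorems.\\ Radon partitions take the place of dimension}
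\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Q$ be a subset of a normed space, and suppose that any $n+1$ points of $Q$ can be split into two parts whose convex hulls are at distance at most $\delta$.
We show that any $Cnk$ points of $Q$ can be split into $k$ parts whose convex hulls meet one ball of radius $C\delta$, provided that $k\ge n^3$.
Here $C$ is an absolute constant, and the statement is optimal up to constants for every $Q$.

With an extra factor $\ln n$ in the number of points, the result holds for all $k$, and so do the colorful theorems of Tverberg and Carath\'eodory.
The main step is a selection theorem: for any distribution on $Q$ with finite support, some point is likely to lie within $C\delta$ of the convex hull of $Cn\ln n$ random points. This sample size is optimal.
\end{abstract}

\maketitle

\section{Introduction}

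By Radon's theorem, any $d+2$ points of $\R^d$ can be split into two parts with intersecting convex hulls.
Tverberg's theorem~\cite{Tve} gives $k$ such parts from $(d+1)(k-1)+1$ points.
The first result is a line of linear algebra. The second lies much deeper, as do its colorful relatives~\cite{Bar,BMZ}.

Adiprasito, B\'ar\'any, Mustafa, and Terpai~\cite{ABMT} found \emph{no-dimensional} versions of these theorems in Euclidean space, in which the convex hulls only have to meet a small ball.
Ivanov~\cite{Iva21} extended them to Banach spaces of non-trivial type.
In~\cite{Iva26a} he asked for the best Tverberg radius in a given Banach space, and he studied how no-dimensional estimates interact with the dimension.
Ivanov and Kadets~\cite{IK} then proved that the radius tends to zero exactly in the spaces of non-trivial type, and they identified the optimal exponent of decay in infinite-dimensional spaces. For Helly's theorem, see~\cite{Iva26b}.

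The exact and the approximate theories use different mechanisms.
The Banach space upper bounds just mentioned approximate the centroid, which need not be a Tverberg point even on the line.
The proofs of the classical theorems find the right point, but they depend on exact linear dependences.
Our aim is a single theorem that covers both situations and all the intermediate ones.
Its only hypothesis is the case $k=2$.

The question whether Radon's theorem alone implies Tverberg's theorem is known, for abstract convexity spaces, as Eckhoff's partition conjecture~\cite{Eck}.
Bukh~\cite{Buk} disproved its exact form.
P\'alv\"olgyi~\cite{Pal} obtained a bound that is linear in $k$, with a coefficient that grows rapidly with the Radon number.
Such results do not apply directly to approximate intersections, because the error accumulates each time a convex hull is taken.

\subsection{Consequences of an approximate Radon theorem}

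Throughout, $X$ is a real normed space with unit ball $\ball_X$, and $Q$ is a non-empty subset of $X$.
Points may be repeated, and a partition of points means a partition of their indices.
We put $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive absolute constants.

\begin{dfn}
The $n$-th \emph{Radon gap} of $Q$ is
\[
\rho_n(Q):=\sup_{x_0,\dots,x_n\in Q}\ \min_{\emptyset\ne I\subsetneq\{0,\dots,n\}}
\dist\bigl(\conv\{x_i: i\in I\},\ \conv\{x_i: i\notin I\}\bigr).
\]
\end{dfn}

Radon's theorem says that $\rho_{d+1}(\R^d)=0$.
If $X$ has type $p$ with constant $T$, then pairing the points and splitting the pairs at random gives $\rho_n(\ball_X)\le CTn^{1/p-1}$.

\begin{thm}[Tverberg's theorem from Radon's theorem]\label{thm:tverberg}
Let $n\ge1$ and $k\ge2$.
\begin{enumerate}
\item[\textup{(i)}] If
\[
N\ \ge\ Cn\cdot\min\bigl\{k+n^3,\ k\ln(n+1)\bigr\},
\]
then any $N$ points of $Q$ can be split into $k$ parts whose convex hulls meet one ball of radius $C\rho_n(Q)$.
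\item[\textup{(ii)}] If $k\le N\le nk/3$ and $\rho<\rho_n(Q)$, then for some $N$ points of $Q$ this is impossible with any radius smaller than $\rho/4$.
\end{enumerate}
\end{thm}

Thus, for $m\ge C$ and $k\ge m^3$, the best radius for $km$ points and $k$ parts lies between $\frac14\rho_{3m}(Q)$ and $C\rho_{\lfloor cm\rfloor}(Q)$, whatever the set and the norm are.
In this range we recover, up to constants, both Tverberg's theorem and its no-dimensional version for spaces of type $p$.

The space $\ell_1^d\oplus\ell_2$ shows what is gained in between.
The classical theorem does not apply to it, and the type~$2$ estimate gives a radius of order $\sqrt{d/m}$.
Theorem~\ref{thm:tverberg} gives $C/\sqrt m$ as soon as $m\ge Cd$; see Remark~\ref{rem:normalization}.

The center of the ball is supplied by the following result.

\begin{thm}[Optimal selection theorem]\label{thm:selection}
Let $m\ge Cn\ln(n+1)$, and let $\xi_1,\dots,\xi_m$ be independent random points of $Q$, each taking finitely many values.
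Then there is a point $z\in\conv Q$ such that
\[
\P\Bigl(\dist\bigl(z,\conv\{\xi_1,\dots,\xi_m\}\bigr)\le C\rho_n(Q)\Bigr)\ \ge\ \frac34 .
\]
The order $n\ln n$ cannot be lowered, even for identically distributed points of $\R^{n-1}$.
\end{thm}

In $\R^d$ this says that some point belongs to most of the convex hulls of $Cd\ln d$ random points.
The best earlier bound that we know of is $O(d^2)$. It follows from the centerpoint theorem and the work of Hayakawa, Lyons, and Oberhauser~\cite{HLO}.

The same method gives the colorful theorems.
A \emph{transversal} of $Q_1,\dots,Q_m$ consists of one point from each $Q_i$.

\begin{thm}[Colorful Tverberg and Carath\'eodory theorems]\label{thm:colorful}
Let $m\ge Cn\ln(n+1)$, and let $Q_1,\dots,Q_m$ be collections of points of $Q$.
\begin{enumerate}
\item[\textup{(i)}] If each $Q_i$ consists of $k$ points, then there are $k$ disjoint transversals whose convex hulls meet one ball of radius $C\rho_n(Q)$.
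\item[\textup{(ii)}] If $z\in\conv Q_i$ for all $i$, then $z$ is within $C\rho_n(Q)$ of the convex hull of a transversal.
\end{enumerate}
\end{thm}

Let $\Tv^\circ(X,k,m)$ be the best radius in (i) for $m$ colors of $k$ points each, all lying in $\ball_X$.
For every normed space, every $k\ge2$, and every $m\ge C$, we obtain
\[
\tfrac14\,\rho_{3m}(\ball_X)\ \le\ \Tv^\circ(X,k,m)\ \le\ C\rho_{\lfloor cm/\ln m\rfloor}(\ball_X).
\]
Up to the logarithm in the index, this answers the unit-ball version of~\cite[Problem~3.1]{Iva26a}.
In the original version only the diameter of each color is bounded, and Remark~\ref{rem:normalization} shows that the upper estimate is then false.
We do not know whether the logarithm is needed in Theorem~\ref{thm:colorful}, or in Theorem~\ref{thm:tverberg} for $k<n^3$.

Section~\ref{sec:tools} collects the tools.
In Section~\ref{sec:signs} we find approximate Radon partitions that nearly follow random signs.
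Section~\ref{sec:trick} turns them into a choice of the center, and the last two sections prove the theorems.

\section{Definitions and results from probability theory}\label{sec:tools}

Each of our upper bounds involves only finitely many points.
In their proofs we may therefore assume that $Q$ is finite and that $X$ is finite-dimensional.
We fix $n$ and a number
\[
\delta>\rho_n(Q),
\]
and prove the bounds with $\delta$ in place of $\rho_n(Q)$.
Our centers lie in the compact set $\conv Q$, so we can let $\delta\downarrow\rho_n(Q)$ at the end.

For an affine function $g$ on $X$, let $\Lip g$ be the norm of its linear part.
We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$.
Random signs $\sigma_i$ are always uniform and independent of each other and of the sampled points.

\begin{dfn}
Let $\gamma>0$. A set $\mathcal H\subset\R^\ell$ \emph{$\gamma$-shatters} $J\subset[\ell]$ if there are levels $h_i$, $i\in J$, with the following property: for every $\sigma\in\{\pm1\}^J$, some $y\in\mathcal H$ satisfies $\sigma_i(y_i-h_i)\ge\gamma$ for all $i\in J$.
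\end{dfn}

\begin{lem}\label{lem:shatter}
For any $x_1,\dots,x_\ell\in Q$, the set $\{(g(x_i))_{i\in[\ell]}:\ g\text{ affine},\ \Lip g\le1\}$ does not $\delta$-shatter any $n+1$ indices.
\end{lem}

\begin{proof}
Suppose that it does, and let $g_\sigma$ realize the pattern $\sigma$.
Then $g=(g_\sigma-g_{-\sigma})/2$ satisfies $\Lip g\le1$ and $\sigma_ig(x_i)\ge\delta$ at these indices.
Hence the two convex hulls in every partition of the $n+1$ points are at distance at least $2\delta$, a contradiction.
\end{proof}

We use the entropy bound of Mendelson and Vershynin~\cite[Theorem~1]{MV}.

\begin{prp}\label{prp:entropy}
There are absolute constants $C_0,c_0>0$ with the following property.
Let $0<s<1$, and suppose that $\mathcal H\subset[-1,1]^\ell$ does not $c_0s$-shatter any $n+1$ indices.
Then $\mathcal H$ has an $s$-net of size at most $(2/s)^{C_0n}$ in the norm $(\frac1\ell\sum_iy_i^2)^{1/2}$.
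\end{prp}

The next statement combines the contraction principle with symmetrization; see~\cite[Sections~4.2 and~6.1]{LT}.

\begin{prp}\label{prp:contraction}
Let $Y_1,\dots,Y_m$ be independent bounded random functions on a set $\mathcal B$, each taking finitely many values.
Let $\varphi\colon\R\to\R$ be $1$-Lipschitz with $\varphi(0)=0$, and put $\Gamma=\E\sup_{g\in\mathcal B}\frac1m\sum_i\sigma_iY_i(g)$. Then
\[
\E\sup_{g\in\mathcal B}\frac1m\sum_i\sigma_i\varphi(Y_i(g))\le\Gamma,
\qquad
\E\sup_{g\in\mathcal B}\frac1m\sum_i\bigl(\varphi(Y_i(g))-\E\varphi(Y_i(g))\bigr)\le2\Gamma .
\]
\end{prp}

We also need Hoeffding's inequality for $U$-statistics~\cite[Section~5]{Hoe}.

\begin{prp}\label{prp:hoeffding}
Let $\eta_1,\dots,\eta_M$ be independent.
For each $s$-element set $B\subset[M]$, let $F_B\in[0,1]$ be a function of $(\eta_j)_{j\in B}$, and let $F$ be the average of all the $F_B$.
Then $\P(F-\E F\ge a)\le\exp(-2a^2\lfloor M/s\rfloor)$ for $a>0$.
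\end{prp}

The variables need not be identically distributed.
Indeed, $F-\E F$ is an average of means of $\lfloor M/s\rfloor$ independent centered terms, indexed by disjoint sets $B$.
By Jensen's inequality, it inherits their bound on exponential moments.

Finally, recall Kakutani's theorem: a set-valued map of a compact convex subset of $\R^M$ into itself has a fixed point if its graph is closed and its values are non-empty and convex.

\section{Approximate Radon theorem with random signs}\label{sec:signs}

From now on, $\theta:=1/200$.
Consider points $x_1,\dots,x_\ell\in Q$, numbers $u_1,\dots,u_\ell\ge0$, and signs $\sigma\in\{\pm1\}^\ell$.
We call $t\in[0,1]^\ell$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_i\sigma_it_iu_i=0
\qquad\text{and}\qquad
\Bigl\|\sum_i\sigma_it_iu_ix_i\Bigr\|\le A\delta\sum_iu_i ,
\end{equation}
where $A$ is the constant of the next lemma.
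The admissible vectors form a compact convex set, which is the same for $\sigma$ and $-\sigma$.

\begin{lem}\label{lem:signs}
There is an absolute integer $A\ge2$ such that the following holds for all $\ell\ge An$ and all $x_i,u_i$ as above.
\begin{enumerate}
\item[\textup{(i)}] One can choose admissible vectors $t=t(\sigma)$ so that $\E\frac1\ell\sum_i(1-t_i)\le\theta$.
\item[\textup{(ii)}] For some $\sigma$, there is an admissible vector with at least $\ell/3$ coordinates equal to $1$.
\end{enumerate}
\end{lem}

The average in (i) gives all indices the same importance, however uneven the $u_i$ are. This will leave us free to choose the weights later.
The proof optimizes in a random direction, an idea used for partial colorings by Eldan and Singh~\cite{ES}.

\begin{proof}
If all $u_i$ vanish, take $t=(1,\dots,1)$. Otherwise we may assume that $\sum_iu_i=\ell$.
Let $\mathcal G$ be the set of affine functions with $\Lip g\le1/(A\delta)$, and let $\kappa(y)$ be the point of $[-1,1]$ nearest to $y$.
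Put
\[
S(\sigma):=\sup_{g\in\mathcal G}\sum_i\sigma_i\kappa\bigl(u_ig(x_i)\bigr).
\]
We first show that $\E S\le\theta\ell$.

The set $I=\{i:u_i\le3/\theta\}$ omits at most $\theta\ell/3$ indices.
Let $\mathcal H$ consist of the vectors with coordinates $\kappa(u_ig(x_i))$ on $I$ and $0$ elsewhere, where $g\in\mathcal G$.
Put $\gamma=c_0\theta/3$, and suppose that $\mathcal H$ $\gamma$-shatters $J$ with levels $h_i$.
For $i\in J$ we must have $i\in I$, $u_i>0$, and $|h_i|<1$.
Hence $\sigma_i(\kappa(u_ig(x_i))-h_i)\ge\gamma$ implies
\[
\sigma_i\bigl(g(x_i)-h_i/u_i\bigr)\ge\gamma/u_i\ge\gamma\theta/3 .
\]
If $A\ge3/(\gamma\theta)$, then Lemma~\ref{lem:shatter}, applied to the functions $A\delta g$, gives $|J|\le n$.

By Proposition~\ref{prp:entropy}, $\mathcal H$ has a $\theta/3$-net of size $M\le(6/\theta)^{C_0n}$, which we may take inside $[-1,1]^\ell$.
The expected maximum of $\sum_i\sigma_iy_i$ over this net is at most $\sqrt{2\ell\ln M}$, by the usual subgaussian estimate.
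Therefore, if $A$ is large enough,
\[
\E S\le\frac{\theta\ell}3+\frac{\theta\ell}3+\sqrt{2C_0\,\ell n\ln(6/\theta)}\le\theta\ell .
\]

Now fix $\sigma$ and consider $F(t,g)=\sum_it_i(1-\sigma_iu_ig(x_i))$ on $[0,1]^\ell\times\mathcal G$.
The function $\max_tF(t,g)=\sum_i(1-\sigma_iu_ig(x_i))_+$ attains its minimum on $\mathcal G$: the linear parts form a compact set, and nothing is gained by moving the constant term outside a large interval.
By the minimax theorem, $F$ has a saddle point $(t,g)$.
Since $(1-y)_+\ge1-\kappa(y)$ and $\kappa$ is odd, the saddle value $V$ satisfies
\[
V\ge\max\{0,\ \ell-S(\sigma)\}.
\]
On the other hand, $V=\inf_{g'\in\mathcal G}F(t,g')$.
The constant term of $g'$ is arbitrary, so $\sum_i\sigma_it_iu_i=0$ and
\[
V=\sum_it_i-\frac1{A\delta}\Bigl\|\sum_i\sigma_it_iu_ix_i\Bigr\| .
\]
Thus $t$ is admissible and $\sum_it_i\ge\ell-S(\sigma)$. This proves (i).

For (ii), take $\sigma$ with $S(\sigma)\le\theta\ell$.
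At the saddle point, $t_i=1$ outside the set $J=\{i:\sigma_iu_ig(x_i)\ge1\}$.
Since $|J|-(\ell-|J|)\le S(\sigma)$, we have $|J|\le2\ell/3$.
\end{proof}

We fix the notation
\[
b:=An,\qquad K:=5b,\qquad\Lambda:=A\delta/\theta .
\]
In Section~\ref{sec:tverberg} we will need to thin out convex combinations.

\begin{lem}\label{lem:thin}
If $P\subset Q$ and $y\in\conv P$, then $y$ is within $6A\delta$ of the convex hull of at most $K$ points of $P$.
\end{lem}

\begin{proof}
Write $\conv_sP$ for the set of convex combinations of at most $s$ points of $P$, and let $\Delta=\max_{y\in\conv P}\dist(y,\conv_KP)$.
Let $y$ be the barycenter of a probability measure $\lambda$ on $P$.

Sample $x_1,\dots,x_b$ independently from $\lambda$, and apply Lemma~\ref{lem:signs}(i) with all $u_i=1$.
Let $\nu^+$ and $\nu^-$ put mass $t_i/b$ at $x_i$ for the indices with $\sigma_i=1$ and $\sigma_i=-1$, respectively.
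These measures have equal masses, whose expectation is at least $(1-\theta)/2>1/3$, and their first moments differ by at most $A\delta$.

Let $\bar\nu^\pm$ be their conditional expectations given $\sigma$ and the points with $\sigma_i=1$.
Then $\bar\nu^+$ is supported on at most $b$ points, while $\bar\nu^-\le\lambda$.
Choose an outcome in which their common mass is at least $1/3$.
The probability measure $\lambda-\bar\nu^-+\bar\nu^+$ shows that $y$ is within $A\delta$ of $\frac13y_1+\frac23y_2$, with $y_1\in\conv_bP$ and $y_2\in\conv P$.
Approximating $y_2$, we find that $y$ is within $A\delta+\frac23\Delta$ of a convex combination $\sum_{i=1}^{6b}u_ix_i'$ of points of $P$.

Apply Lemma~\ref{lem:signs}(ii) to this combination.
After changing $\sigma$ to $-\sigma$ if necessary, at least $b$ indices have $t_i=1$ and $\sigma_i=-1$.
The coefficients $u_i(1+\sigma_it_i)$ then define a point of $\conv_KP$, at the cost of a further $A\delta$.
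Hence $\Delta\le2A\delta+\frac23\Delta$.
\end{proof}

\section{A trick for choosing the center}\label{sec:trick}

Lemma~\ref{lem:signs} says that, for any weights, a \emph{typical} point nearly keeps its coefficient.
We will use a fixed point theorem to choose weights for which this holds for \emph{every} point.
The center will be the corresponding weighted mean.

\subsection{Balanced weights}

Let $m\ge b$.
A \emph{sampling scheme} consists of disjoint finite sets $\Omega_1,\dots,\Omega_m$ with union $\Omega$, points $x_\omega\in Q$ for $\omega\in\Omega$, and strictly positive probability vectors $p_i$ on $\Omega_i$.
We draw $\omega_i\in\Omega_i$ according to $p_i$, independently.
For a function $h$ on $\Omega$, put
\[
\mean{h}:=\frac1m\sum_{i=1}^m\E h(\omega_i).
\]
A function $g$ on $X$ is regarded as the function $\omega\mapsto g(x_\omega)$ on $\Omega$.
A \emph{weight} is a function $u\colon\Omega\to[0,\infty)$ with $\mean{u}=1$. Its \emph{center} is $z_u:=\mean{ux}\in\conv Q$.

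A \emph{rule} $t$ assigns a vector $t^B\in[0,1]^B$ to every $b$-element set $B\subset[m]$ and every value of $(\omega_i,\sigma_i)_{i\in B}$.
The rules form a finite-dimensional cube.
Let $\tau_i$ be the average of $t_i^B$ over all $B\ni i$. The \emph{defect} of the rule is
\[
D(\omega):=\E\,(1-\tau_i\mid\omega_i=\omega),\qquad\omega\in\Omega_i .
\]

Let $\mathcal T(p,u)$ be the set of rules such that $\mean{D}\le\theta$ and every $t^B$ is admissible for the points $x_{\omega_i}$, the numbers $u(\omega_i)$, and the signs $\sigma_i$, $i\in B$.
Since $\mean{D}$ is the average over $B$ of $\E\frac1b\sum_{i\in B}(1-t_i^B)$, this set is non-empty by Lemma~\ref{lem:signs}(i).
It is convex, and the map $(p,u)\mapsto\mathcal T(p,u)$ has a closed graph.

\begin{dfn}
A weight $u$ is \emph{balanced} if some rule in $\mathcal T(p,u)$ satisfies $D(\omega)\le2\theta$ whenever $u(\omega)>0$.
\end{dfn}

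\subsection{How balanced weights are used}

\begin{prp}\label{prp:center}
There is an absolute constant $C_1$ such that the following holds.
If $m\ge C_1n\ln(n+1)$ and $u$ is balanced, then with probability at least $3/4$ the set
\[
P:=\{x_{\omega_i}:\ \sigma_i=1,\ u(\omega_i)>0\}
\]
is non-empty and $\dist(z_u,\conv P)\le\Lambda$.
\end{prp}

The proof is modeled on Talagrand's embedding of subspaces of $L_1$ into $\ell_1^m$~\cite{Tal}; see also Cohen and Peng~\cite{CP}.
In that setting one works with Lewis weights, which can be made equal by a rescaling in the manner of Forster~\cite{For}.
We have no low-dimensional subspace.
Balanced weights replace the rescaling, and averaging over the sets $B$ replaces the orthogonal projection.

\begin{proof}
Fix a rule showing that $u$ is balanced, and put
\[
\mathcal B:=\{g\text{ affine}:\ \mean{u|g|}+\Lambda\Lip g\le1\},
\qquad
Y_i(g):=u(\omega_i)\,g(x_{\omega_i}).
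\]
By~\eqref{eq:admissible}, for every $g\in\mathcal B$ and every $B$,
\begin{equation}\label{eq:block}
\Bigl|\sum_{j\in B}\sigma_jt_j^BY_j(g)\Bigr|\le\theta\sum_{j\in B}u(\omega_j).
\end{equation}

\smallskip
\emph{Step 1. A pointwise bound.}
For $i\in B$, inequality~\eqref{eq:block} gives
\[
t_i^B|Y_i(g)|\le\theta u(\omega_i)+\sum_{j\in B\setminus\{i\}}\bigl(|Y_j(g)|+\theta u(\omega_j)\bigr).
\]
Average over $B\ni i$, and take the expectation given $\omega_i=\omega$, where $u(\omega)>0$.
Each $j\ne i$ lies in a fraction $\frac{b-1}{m-1}\le\frac bm$ of these sets, so
\[
(1-2\theta)\,u(\omega)|g(x_\omega)|\le\theta u(\omega)+b(1+\theta).
\]
Consequently, for all outcomes and all $g\in\mathcal B$,
\begin{equation}\label{eq:pointwise}
|Y_i(g)|\le2b+u(\omega_i).
\end{equation}

\smallskip
\emph{Step 2. Concentration of $\tau_i$.}
Let $\mathcal E_i$ be the event that $u(\omega_i)>0$ and $1-\tau_i>5\theta$.
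Condition on $(\omega_i,\sigma_i)$, with $u(\omega_i)>0$.
Since $1-\tau_i\ge0$, its conditional mean is at most $2D(\omega_i)\le4\theta$.
Moreover, $1-\tau_i$ is an average as in Proposition~\ref{prp:hoeffding}, over the $(b-1)$-element subsets of the other $m-1$ indices.
Hence, if $C_1$ is large enough,
\begin{equation}\label{eq:rare}
\P(\mathcal E_i\mid\omega_i)\le\exp\bigl(-2\theta^2\lfloor m/b\rfloor\bigr)\le\frac\theta{3b}.
\end{equation}

\smallskip
\emph{Step 3. The Rademacher average.}
Averaging~\eqref{eq:block} over all $B$ gives $|\sum_i\sigma_i\tau_iY_i(g)|\le\theta\sum_iu(\omega_i)$.
Writing $1=\tau_i+(1-\tau_i)$ and using~\eqref{eq:pointwise}, we get
\[
\frac1m\sum_i\sigma_iY_i(g)\le
\frac\theta m\sum_iu(\omega_i)+\frac{5\theta}m\sum_i|Y_i(g)|+\frac1m\sum_i\mathbf 1_{\mathcal E_i}\bigl(2b+u(\omega_i)\bigr).
\]
Let $\Gamma$ be the expectation of the supremum of the left-hand side over $\mathcal B$. It is finite by~\eqref{eq:pointwise}.
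The first term on the right has mean $\theta$, and the third has mean at most $\theta$ by~\eqref{eq:rare}.
Proposition~\ref{prp:contraction} with $\varphi(y)=|y|$ gives $\E\sup_{\mathcal B}\frac1m\sum_i|Y_i(g)|\le1+2\Gamma$.
Thus $\Gamma\le2\theta+5\theta(1+2\Gamma)$, and so $\Gamma\le8\theta$.

\smallskip
\emph{Step 4. Separation.}
Consider the non-negative random variable
\[
Z:=\sup_{g\in\mathcal B}\Bigl(\mean{ug_-}-\frac1m\sum_i(1+\sigma_i)\,Y_i(g)_-\Bigr).
\]
Proposition~\ref{prp:contraction} with $\varphi(y)=-y_-$ gives $\E Z\le3\Gamma\le24\theta$.
Hence $\P(Z\ge1/2)\le48\theta<1/4$.

Suppose that $P$ is empty or that $\dist(z_u,\conv P)>\Lambda$.
Then some affine $g$ satisfies $\Lip g\le1$, $g\ge0$ on $P$, and $g(z_u)=-\Lambda$.
The last equality means that $\mean{ug_-}=\mean{ug_+}+\Lambda$, so
\[
\mean{u|g|}+\Lambda\Lip g\le2\mean{ug_-}.
\]
Thus $g/(2\mean{ug_-})\in\mathcal B$.
All the terms $(1+\sigma_i)Y_i(g)_-$ vanish, and therefore $Z\ge1/2$.
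\end{proof}

\section{Radon partitions at work. Colorful results and problems}\label{sec:colorful}

\subsection{Selection theorem}

\begin{lem}\label{lem:balanced}
Every sampling scheme has a balanced weight.
\end{lem}

\begin{proof}
To a weight $u$ and a rule $t$, assign all pairs $(u',t')$ such that $t'\in\mathcal T(p,u)$ and $u'$ is a weight supported on the minimizers of the defect of $t$.
This map has a closed graph and non-empty convex values, so it has a fixed point $(u,t)$.
On the support of $u$ we have $D=\min D\le\mean{D}\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
The distributions of the $\xi_i$ form a sampling scheme, so the first assertion follows from Lemma~\ref{lem:balanced} and Proposition~\ref{prp:center}.

For the second assertion, let $d=n-1$ be a large square, and split $[d]$ into $\sqrt d$ blocks of size $\sqrt d$.
Put $\eta=d^{-4}$, and let $m\le\frac1{10}d\ln d$.
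Let
\[
\xi_i=e_{a_i}+\eta\,\mathbf 1_{G_i}\in\R^d,
\]
where the indices $a_i\in[d]$ and the blocks $G_i$ are uniform and independent.
Since $\rho_n(\R^d)=0$, it suffices to show that $\P(z\in\conv\{\xi_i\})\to0$ as $d\to\infty$, uniformly in $z$.

The number of elements of a fixed non-empty set $J\subset[d]$ that are missed by $a_1,\dots,a_m$ has mean $|J|(1-1/d)^m\ge|J|d^{-1/5}$.
The events of being missed are negatively correlated, so the variance is at most the mean.
By Chebyshev's inequality,
\begin{equation}\label{eq:coupon}
\P\bigl(J\subset\{a_1,\dots,a_m\}\bigr)\le d^{1/5}/|J| .
\end{equation}

Fix $z$, and let $J=\{a:z_a>\eta\}$.
If $z=\sum_i\lambda_i\xi_i$ is a convex combination, then $J\subset\{a_1,\dots,a_m\}$.
So~\eqref{eq:coupon} settles the case $|J|\ge d^{1/3}$.

Let $|J|<d^{1/3}$.
In any such combination some $\lambda_i$ is at least $1/m$.
Hence, unless the probability is zero, there is a block $G$ on which all coordinates of $z$ are at least $\eta/m$. Fix one.
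If some $a\in G$ is missed, then $\sum_{i:\,G_i=G}\lambda_i=z_a/\eta\ge1/m$.
Some $i$ with $G_i=G$ then has $z_{a_i}\ge\lambda_i\ge m^{-2}>\eta$, that is, $a_i\in J$.
Applying~\eqref{eq:coupon} to $G$, we obtain
\[
\P\bigl(z\in\conv\{\xi_i\}\bigr)\le d^{1/5-1/2}+m|J|\,d^{-3/2}\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Colorful theorems}

\begin{proof}[Proof of Theorem~\ref{thm:colorful}\textup{(i)}]
Let $p_i$ be uniform on $Q_i$, and let $z$ be the center of a balanced weight.
Order each color at random, independently, to obtain $k$ disjoint transversals, and give every point a random sign.
The signs cut each transversal into two pieces.
By Proposition~\ref{prp:center} and the symmetry of the signs, each of the $2k$ pieces has its convex hull within $\Lambda$ of $z$ with probability at least $3/4$.

In some outcome, therefore, we can choose $k$ such pieces.
They are disjoint, and each contains at most one point of each color.
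Give the remaining points of each color to the chosen pieces that lack this color, one to each.
\end{proof}

In part (ii) the center is prescribed, so we adjust the sampling probabilities together with the weights.

\begin{proof}[Proof of Theorem~\ref{thm:colorful}\textup{(ii)}]
Write $z=\sum_{\omega\in\Omega_i}\nu_i(\omega)x_\omega$, where $x_\omega\in Q_i$ and $\nu_i$ is a strictly positive probability vector.
Let $\alpha\in[0,\infty)^m$ have average $1$, and let $q_i$ be arbitrary probability vectors on $\Omega_i$.
Put
\[
p_i:=\frac{\nu_i+q_i}2,\qquad u(\omega):=\alpha_i\,\frac{\nu_i(\omega)}{p_i(\omega)}\quad(\omega\in\Omega_i).
\]
Then $u$ is a weight with center $z$, and $(p,u)$ depends continuously on $(\alpha,q)$.

Given also a rule $t$, let $D$ be its defect with respect to $p$.
To $(\alpha,q,t)$ assign all triples $(\alpha',q',t')$ such that
\begin{itemize}
\item $\alpha'$ is supported on the indices $i$ that minimize $\sum_\omega p_i(\omega)D(\omega)$;
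\item each $q_i'$ is supported on the maximizers of $D$ in $\Omega_i$;
\item $t'\in\mathcal T(p,u)$.
\end{itemize}
Kakutani's theorem gives a fixed point.
There, for every $i$ with $\alpha_i>0$,
\[
\max_{\Omega_i}D=\sum_\omega q_i(\omega)D(\omega)\le2\sum_\omega p_i(\omega)D(\omega)\le2\mean{D}\le2\theta .
\]
Thus $u$ is balanced, and Proposition~\ref{prp:center} provides the transversal.
\end{proof}

The passage to the dual space, used for spaces of non-trivial type in~\cite{Iva26b}, now gives a colorful Helly theorem in every normed space $X$.

\begin{cor}
Let $m\ge Cn\ln(n+1)$, and let $\mathcal F_1,\dots,\mathcal F_m$ be finite non-empty families of convex sets in $X$.
Suppose that any $F_1\in\mathcal F_1,\dots,F_m\in\mathcal F_m$ have a common point in $\ball_X$.
If $r>C\rho_n(\ball_{X^*})$, then for some $i$ the $r$-neighborhoods of all sets in $\mathcal F_i$ have a common point.
\end{cor}

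\begin{proof}
Equip the continuous affine functions with the supremum norm on $\ball_X$, and let $Q=\{g:\Lip g\le1\}$.
Then $\rho_{2n+1}(Q)\le\rho_n(\ball_{X^*})$.
Indeed, split $2n+2$ functions into two equal groups, and take in each an approximate Radon relation for the linear parts.
A combination of the two relations, with coefficients whose absolute values sum to one, cancels the constant term.

Suppose that the conclusion fails.
By separation, for each $i$ some convex combination of the functions $\dist(\cdot,F)$, $F\in\mathcal F_i$, is at least $r$ everywhere.
By Fenchel duality, the constant function $r$ is then a convex combination of continuous affine minorants $g_F\le\dist(\cdot,F)$, and these belong to $Q$.
Theorem~\ref{thm:colorful}(ii) gives a convex combination of $g_{F_1},\dots,g_{F_m}$, with $F_i\in\mathcal F_i$, that is positive on $\ball_X$.
But it is non-positive at a common point of $F_1,\dots,F_m$.
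\end{proof}

\begin{rem}\label{rem:normalization}
Let $X=\ell_1^d\oplus_\infty\ell_2$. Then $\rho_n(\ball_X)\le C/\sqrt n$ for $n\ge2d$.
Indeed, given $x_0,\dots,x_n\in\ball_X$, the coefficient vectors $a$ that have zero sum and annihilate the first components form a subspace of dimension at least $n/2$.
A standard Gaussian vector in this subspace satisfies $\E\norm{a}_1\ge cn$ and $\E\norm{\sum_ia_ix_i}\le\sqrt{n+1}$.

The quantity $\Tv(X,k,m)$ of~\cite{Iva26a} is normalized by the largest diameter of a color, and it can be much larger.
Take $k=2m\ge d$, an orthonormal sequence $(f_i)$, and a number $s\to\infty$.
Let $Q_i$ consist of the points $(e_a,sf_i)$, $a\in[d]$, and $k-d$ copies of $(0,sf_i)$; a small perturbation makes the copies distinct.
Suppose that points $y_1,\dots,y_k$ from the convex hulls of disjoint transversals lie in a ball of radius $r\le1$.
Their coefficient vectors agree up to $O(1/s)$, so the first component of their average is $\frac1k(1,\dots,1)+o(1)$.
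Some transversal contains at most $d/2$ points with a non-zero first component, whence $2r\ge\frac d{2k}-o(1)$.
Thus $\Tv(X,2m,m)\ge d/(16m)$.
For $m\approx d^{5/4}$, this exceeds $\rho_{\lfloor cm/\ln m\rfloor}(\ball_X)$ by a power of $d$.
\end{rem}

\begin{Problem}
Does Theorem~\ref{thm:colorful} hold with $m=Cn$ colors?
\end{Problem}

\section{Radon partitions at work. Tverberg-type results and problems}\label{sec:tverberg}

The logarithm in the selection theorem is necessary, but a part does not have to keep its whole sample.
We let it keep $K$ points and return the others.
For this to work, no point may be kept too often.

\subsection{Selection with evenly spread load}

Fix $x_1,\dots,x_N\in Q$, and put $m:=\max\{\lceil C_1n\ln(n+1)\rceil,\,4K\}$.
A \emph{selector} assigns to every $\mathbf j=(j_1,\dots,j_m)\in[N]^m$ the distribution of a random set $U\subset[m]$.

\begin{lem}\label{lem:selector}
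There are a point $z\in\conv Q$ and a selector such that, for uniformly random $\mathbf j$,
\begin{enumerate}
\item[\textup{(a)}] $|U|\le K$, and $\dist(z,\conv\{x_{j_i}:i\in U\})\le3\Lambda$ whenever $U\ne\emptyset$;
\item[\textup{(b)}] $\P(U=\emptyset)\le1/4$;
\item[\textup{(c)}] the load $L(i,y):=\P(i\in U\mid j_i=y)$ is at most $2K/m$ for all $i\in[m]$ and $y\in[N]$.
\end{enumerate}
\end{lem}

\begin{proof}
Use the sampling scheme with $\Omega_i=\{i\}\times[N]$, uniform $p_i$, and $x_{(i,y)}=x_y$.
For a weight $v$, put
\[
u_v:=\frac{(v-1/2)_+}{\mean{(v-1/2)_+}},\qquad z(v):=z_{u_v}.
\]
The denominator is at least $1/2$, so both depend continuously on $v$.
Call $\mathbf j$ \emph{successful} for $v$ if the convex hull of $\{x_{j_i}:v(i,j_i)>1/2\}$ contains a point at distance less than $2\Lambda$ from $z(v)$.
For fixed $\mathbf j$, this is an open condition on $v$.

Call $U\subset[m]$ \emph{allowed} for $(v,\mathbf j)$ in either of the following cases:
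\begin{itemize}
\item $U=\emptyset$ and $\mathbf j$ is not successful for $v$;
\item $1\le|U|\le K$, $v(i,j_i)\ge1/2$ for all $i\in U$, and $\dist(z(v),\conv\{x_{j_i}:i\in U\})\le3\Lambda$.
\end{itemize}
For fixed $(\mathbf j,U)$, this is a closed condition on $v$.
An allowed set always exists by Lemma~\ref{lem:thin}, since $6A\delta\le\Lambda$.

Consider triples consisting of a weight $v$, a rule with defect $D$, and a selector with load $L$.
To such a triple assign all triples consisting of a weight supported on the minimizers of $D/\theta+mL/K$, a rule from $\mathcal T(p,u_v)$, and a selector that uses only sets allowed for $v$.
Kakutani's theorem gives a fixed point, and we set $z=z(v)$. Assertion (a) holds by construction.

At the fixed point, $\mean{D}\le\theta$ and $\mean{L}=\E|U|/m\le K/m$.
Hence $D/\theta+mL/K\le2$ on the support of $v$.
Outside this support $L=0$, which proves (c).
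The same inequality shows that $u_v$ is balanced.
By Proposition~\ref{prp:center}, at least three quarters of the tuples are successful, which proves (b).
\end{proof}

\subsection{Packing the parts}

We extract the parts one at a time.
As is customary in arguments derived from R\"odl's nibble~\cite{Rod}, we also discard some extra points, so that every remaining point is removed with the same probability.

\begin{proof}[Proof of Theorem~\ref{thm:tverberg}\textup{(i)}]
It suffices to find $k$ disjoint parts, since unused points can be added to any of them.
If $N\ge Cnk\ln(n+1)$, form colors of size $k$ arbitrarily and apply Theorem~\ref{thm:colorful}(i).
Assume now that $N\ge Cn(k+n^3)$, and take $z$ and the selector from Lemma~\ref{lem:selector}.

\smallskip
\emph{The process.}
For a probability vector $\mu$ on $[N]$, let $\P_\mu$ refer to sampling $j_1,\dots,j_m$ independently from $\mu$.
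Let $\P_\mu^{i,y}$ refer to the same experiment with $j_i$ replaced by $y$.
Put
\[
\Phi_0(\mu):=\P_\mu(U=\emptyset),\qquad
\Phi_y(\mu):=\frac1m\sum_{i=1}^m\P^{i,y}_\mu(i\in U)\quad(y\in[N]).
\]
Let $\mu_R$ be the uniform distribution on $R\subset[N]$. Call $R$ \emph{regular} if
\[
\Phi_y(\mu_R)\le\Phi_y(\mu_{[N]})+K/m\qquad\text{for }y=0,1,\dots,N.
\]
For regular $R$, Lemma~\ref{lem:selector} gives $\Phi_0(\mu_R)\le1/2$ and $\Phi_y(\mu_R)\le3K/m$ for $y\in[N]$.
So, under $\P_{\mu_R}$, the set $V=\{j_i:i\in U\}\subset R$ is non-empty with probability at least $1/2$, and
\[
\pi(y):=\P_{\mu_R}(y\in V)\le\frac{m\,\Phi_y(\mu_R)}{|R|}\le\frac{3K}{|R|}\qquad(y\in R).
\]
If $|R|\ge N/2$, the vector $(3K/|R|-\pi(y))_{y\in R}$ lies in $[0,1]^R$ and has sum at most $3K$.
It is therefore the expected indicator of a random set $V'\subset R$ with $|V'|\le3K$.

Start with $R=[N]$ and make $T:=\lfloor N/(6K)\rfloor$ steps.
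If $R$ is not regular, do nothing.
Otherwise toss a fair coin.
On heads, sample $H=V$ and record it as a part if it is non-empty. On tails, sample $H=V'$.
In both cases, replace $R$ by $R\setminus H$.
We always have $|R|\ge N/2$.
The recorded parts are disjoint, and their convex hulls are within $3\Lambda$ of $z$.

\smallskip
\emph{The set stays regular.}
Consider a step from a regular $R$, conditionally on the past.
Each $y\in R$ belongs to $H$ with the same probability $3K/(2|R|)$.
Hence $w:=|H|\mu_R-\mathbf 1_H$ satisfies $\E w=0$ and $\norm{w}_1\le6K$.
The change of the measure is $\zeta:=\mu_{R\setminus H}-\mu_R=w/(|R|-|H|)$, so
\[
\norm{\zeta}_1\le\frac{12K}N,\qquad
\norm{\E\zeta}_1=\Bigl\|\E\Bigl(\frac w{|R|-|H|}-\frac w{|R|}\Bigr)\Bigr\|_1\le\frac{72K^2}{N^2}.
\]

Each $\Phi_y$, $0\le y\le N$, has the form $\int\phi\,d\mu^{\otimes m}$ with $0\le\phi\le1$.
At any probability vector, its first and second derivatives in a direction $\zeta$ are thus bounded in absolute value by $m\norm{\zeta}_1$ and $m^2\norm{\zeta}_1^2$.
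In one step, therefore, $\Phi_y(\mu_R)$ changes by at most $12mK/N$.
By Taylor's formula, the conditional mean of this change is at most
\[
m\norm{\E\zeta}_1+\frac{m^2}2\Bigl(\frac{12K}N\Bigr)^2\le\frac{144m^2K^2}{N^2}.
\]

Since $m\le Cn\ln(n+1)$ and $N$ exceeds a large multiple of $n^4$, we have $N\ge48m^3$.
The conditional means then add up, over all steps, to at most $24m^2K/N\le K/(2m)$.
What remains is a martingale with increments bounded by $24mK/N$.
By Azuma's inequality, its final value exceeds $K/(2m)$ with probability at most
\[
\exp\Bigl(-\frac{(K/2m)^2}{2T(24mK/N)^2}\Bigr)\le\exp\Bigl(-\frac{KN}{768\,m^4}\Bigr)\le\exp\bigl(-cN^{1/8}\bigr).
\]
The last step uses $m^4/K\le Cn^{7/2}$ and $n\le N^{1/4}$.
If the constant in the hypothesis is large enough, a union bound over the $N+1$ functions shows that the final set is regular with probability at least $1/2$.
An irregular set never changes, so in that event $R$ was regular at every step.

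\smallskip
\emph{Counting the parts.}
A step from a regular set records a part with probability at least $1/4$.
The expected number of parts is therefore at least $T/8\ge N/(96K)\ge k$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:tverberg}\textup{(ii)}]
Choose $x_0,\dots,x_n\in Q$ such that the two convex hulls in every partition are at distance at least $\rho$.
Separating the positive and negative coefficients, we see that
\begin{equation}\label{eq:simplex}
\Bigl\|\sum_ia_ix_i\Bigr\|\ge\frac\rho2\norm{a}_1\qquad\text{whenever }\sum_ia_i=0 .
\end{equation}
Since $(n+1)\lfloor k/2\rfloor\ge N$, we can take $N$ points among the $x_i$, using each at most $k/2$ times.

Suppose that points $y_j=\sum_i\lambda_j(i)x_i$, $j\in[k]$, from the convex hulls of disjoint parts lie in a ball of radius $r$.
Let $\bar\lambda$ and $\bar y$ be the averages of the $\lambda_j$ and the $y_j$.
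For each $i$, at least half of the numbers $\lambda_j(i)$ vanish. Thus
\[
\frac1k\sum_j\norm{\lambda_j-\bar\lambda}_1\ge\frac2k\sum_j\ \sum_{i:\,\lambda_j(i)=0}\bar\lambda(i)\ge1 .
\]
By~\eqref{eq:simplex}, some $j$ satisfies $\rho/2\le\norm{y_j-\bar y}\le2r$.
\end{proof}

\begin{Problem}
Do $Cnk$ points suffice in Theorem~\ref{thm:tverberg}(i) for all $k$?
\end{Problem}

\end{document}
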